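# Fair Probabilistic Bandits over Fading Channels: Polynomial Regret with Exponentially Many Meta-Arms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the fair probabilistic multi-armed bandit (FP-MAB) problem, a scheduler learns which wireless links to activate together. With $N$ links there are $2^N-1$ meta-arms, and existing regret bounds grow exponentially in $N$. We remove this dependence in the setting that motivated FP-MAB: Rayleigh fading, successive interference cancellation (SIC), and one acknowledgement bit per active link. Our algorithm has regret $(N\log T)^{O(1)}\sqrt T$ against the best randomized schedule over all meta-arms, with no assumption on channel gains, noise levels or geometry. The regret is $\tilde O(N^3\sqrt T)$ when each receiver's own transmitter is the strongest by a fixed margin, and $\Omega(N\sqrt T)$ is necessary in general. Fading is essential to this result: on deterministic channels, every algorithm can be forced to incur linear regret for exponentially many rounds.

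**INDEX TERMS** Probabilistic multi-armed bandit, Max-min fairness, Successive interference cancellation, Rayleigh fading, Online learning.

## I. INTRODUCTION

A scheduler that allows concurrent transmissions must learn how links affect one another. Guo, Zhang, Li and Krunz [1] modeled this task as FP-MAB. A meta-arm is a set of links, the reward of each link depends on the whole set, and the goal is a fair distribution over sets. For $K$ meta-arms they obtained max-min regret $O(K\sqrt T\log T)$.

In their main application, network coexistence with SIC receivers [2], we have $K=2^N-1$. Their model shares no information between meta-arms, so even an optimal algorithm for it needs exponentially many rounds. They suggest splitting the network or discarding meta-arms. We ask whether the physical channel really imposes this cost.

**Why counting parameters is not enough.** A network has only about $N^2$ unknown gains. This is also true without fading, where we prove that the exponential cost is real. With fading, SIC still hides the gains, because a strong interferer can be as harmless as a weak one. Table 1 shows the effect. Tests on pairs of links leave exponentially many explanations, which disagree on larger sets. Moreover, very strong and very weak gains cannot be estimated to any relative accuracy within the horizon.

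TABLE 1: Success probability with unit own mean power, no noise and a 10 dB threshold, computed from Lemma 1.

| Mean power of each interferer | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| One interferer | 0.910 | 0.510 | 0.182 | 0.510 | 0.910 |
| Two interferers | 0.826 | 0.250 | 0.011 | 0.019 | 0.084 |

Our contributions are the following.

(1) We prove a linearization theorem (Theorem 1). After $m$ plays of each of polynomially many meta-arms, the scheduler knows a linear space of polynomial dimension that contains a link's entire throughput function up to error $\mathrm{poly}(N,\log T)/m$. The error decays like $1/m$, although the measurements have error $1/\sqrt m$.

(2) We deduce regret $(N\log T)^{O(1)}\sqrt T$ for both objectives of [1], uniformly over all networks (Theorem 2).

(3) We prove a lower bound of $\Omega(N\sqrt T)$ with fading (Theorem 3) and an exponential barrier without it (Theorem 4).

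## II. RELATED WORK

### A. Fair Bandits and Bandits with Interference

Agrawal and Devanur [3] applied optimism to concave functions of vector rewards. For max-min fairness this gives $\tilde O(\sqrt{KT})$, which improves on [1] but is still exponential in $N$. Bandits with network interference [4], [5] allow a reward to depend arbitrarily on the actions of a unit's neighbors. The upper and lower bounds in [5] are exponential in the degree, which here is $N-1$. Combinatorial bandits [6] have polynomial regret, but an arm's outcome distribution there does not depend on the selected set.

Once the linearization is available, our algorithm uses established tools: barycentric spanners [7], optimistic linear bandits [8], and confidence sets enlarged for misspecification [9].

### B. Wireless Interference Models

Decoding probabilities under SIC are studied in [2], [10], [11], and formula (3) below is a calculation of that familiar kind. Dams, Hoefer and Kesselheim [12] give multiplicative approximations for scheduling under Rayleigh fading without SIC, where the success probability is a single product. Yang, Draper and Nowak [13] learn an interference graph from successes and failures. Predicting concurrent performance from a few small experiments is the idea behind measurement-based models such as [14], which use signal-strength readings.

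To our knowledge, no earlier result gives regret polynomial in $N$ against the optimal SIC schedule from acknowledgements alone.

## III. PROBLEM FORMULATION

There are $N\ge2$ links and $T\ge2$ rounds. In round $t$ the agent plays a nonempty meta-arm $A_t\subseteq[N]$. The power received from transmitter $j$ at receiver $n$ is exponential with unknown mean $\mu_{jn}\ge0$, independently over $j,n,t$. We normalize $\mu_{nn}=1$. Receiver $n$ has unknown noise power $\sigma_n\ge0$.

A receiver processes the active signals in decreasing order of power. It decodes and removes a signal if its power is at least $\theta$ times the sum of the noise and all weaker powers. It stops at the first failure. The threshold $\theta>1$ is fixed and known; the simulations in [1] use $\theta=10$.

The reward $r_t(n)$ is 1 if link $n$ is active and its own signal is decoded, and 0 otherwise. The agent observes only these rewards. Let $g(A,n)$ be the mean reward and $S_T=\sum_t r_t$.

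Let $f:[0,1]^N\to\mathbb R$ be concave, nondecreasing and 1-Lipschitz in the maximum norm. Let $\mathcal P$ be a known nonempty closed set of distributions over meta-arms. The regret is

$$R_T=T\max_{\mathbf p\in\mathcal P}f\Big(\sum_Ap_A\,g(A,\cdot)\Big)-T\,\mathbb E f(S_T/T).\tag{1}$$

Throughout, $c,C>0$ denote constants that depend only on $\theta$. Put $\Lambda=N\log(NT)$. We write $x\lesssim y$ or $x=O_\Lambda(y)$ for $|x|\le\Lambda^Cy$. The notation $\tilde O$ hides only constants and powers of $\log(NT)$.

### A. Max-min Fairness Objective

Take $f=\min$ and let $\mathcal P$ contain all distributions. The average regret in [1] is $R_T^{\min}=\mathbb E\min_nS^*_T(n)-\mathbb E\min_nS_T(n)$, where $S_T^*$ is earned by sampling from an optimal $\mathbf p$. Jensen's inequality and the sub-Gaussian maximal inequality give

$$R_T-\sqrt{T\log N}\le R_T^{\min}\le R_T.\tag{2}$$

### B. Reward Maximization Subject to Fairness Constraint

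Take $f$ to be the average, and let $\mathcal P$ impose a minimum selection fraction on each link. The corresponding regret in [1] is $NR_T$.

## IV. PROBING ALGORITHM

We treat each receiver separately. Give its own signal index 0, let $X_j$ be the received powers, and write $\mu_j$ for the means and $\lambda_j=1/\mu_j$ for the rates. Signals of mean zero are ignored. For a set $B$ of active interferers, let $g(B)$ be the success probability, and put

$$q=g(\emptyset)=e^{-\theta\sigma},\qquad\psi(B)=g(B)/q,\qquad\kappa=\theta(1+\theta),\qquad\nu=\kappa\sigma.$$

Thus $\psi$ is the success probability under the law $\mathbb P^*$ obtained by conditioning on $X_0\ge\theta\sigma$. The signals remain independent under $\mathbb P^*$.

**Algorithm 1** Probing (details in Appendix E)

1. Play every meta-arm with at most $k_0+1$ links $m$ times, where $k_0$ is the constant in Lemma 3.
2. For each receiver, choose reference parameters consistent with the data.
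3. Group the interferers that are individually almost harmless into clusters.
4. For each cluster, play $m$ times the subset that best distinguishes its two possible orientations.
5. Return the span of the Taylor coefficients of the remaining candidate throughput functions.

### A. Properties of the SIC Receiver

A *chain* $\pi=(\pi_1,\dots,\pi_k)$ is a sequence of distinct active signals ending in $\pi_k=0$. Define $s_0=0$, $s_i=(1+\theta)s_{i-1}+\theta\lambda_{\pi_i}$ and $s_\pi=s_k\ge\theta$.

**Lemma 1** (Chains). *We have*

$$g(B)=\sum_\pi c_\pi e^{-s_\pi\sigma},\qquad c_\pi=\prod_{i=1}^k\frac{\lambda_{\pi_i}}{\lambda_{\pi_i}+s_{i-1}}\prod_{j\in B\setminus\pi}\frac1{1+s_\pi\mu_j}.\tag{3}$$

*Moreover, $\sum_\pi c_\pi\le1$ and $\sum_\pi c_\pi s_\pi\le(1+\theta)N$.*

**Lemma 2** (Affine approximation). *Fix the means outside a set $F$ of interferers. Let $\hat\sigma,\tilde\mu_j\ge0$ and $0<\tau\le1/(1+\hat\sigma)$. Consider the box of nonnegative parameters*

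$$|\sigma-\hat\sigma|\le\tau\sqrt{\hat\sigma}+\tau^2,\qquad|\mu_j-\tilde\mu_j|\le\tau\sqrt{\hat\sigma+\tilde\mu_j}+\tau^2\quad(j\in F).$$

*On this box, each $g(B)$ is within $CN^3(1+\hat\sigma)^3e^{-\theta\hat\sigma}\tau^2$ of an affine function of $(\sigma,\mu_F)$.*

For one interferer of rate $\rho$, formula (3) gives

$$\psi_1(\rho)=a(\rho)+b(\rho),\qquad a(\rho)=\frac\rho{\rho+\theta},\qquad b(\rho)=\frac{e^{-\nu\rho}}{1+\theta\rho}.$$

Appendix C shows that $\psi_1$ decreases up to a point $\rho^*$ and then increases. The *label* of a rate vector consists of the first index attaining its smallest rate and the side of $\rho^*$ on which that rate lies. There are at most $2N$ labels.

**Lemma 3** (Identification up to a list). *There is a constant $k_0\ge2$ such that the following holds for all $\sigma\ge0$ and $0<\eta\le c$. Suppose $\lambda,\lambda'\in[\eta^2,\eta^{-2}]^J$ have the same label, and their values of $\psi(B)$ agree within $\eta^{90}$ for all $B\subseteq J$ with $|B|\le k_0$. Then $|\log\lambda_j-\log\lambda'_j|\le\eta$ for all but at most $2k_0$ indices.*

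For a set $Q$ of active signals containing $j$, the *test of $j$ within $Q$* is passed if

$$X_j\ge\theta\Big(\sigma\mathbf 1\{0\in Q\}+\sum_{l\in Q:\,X_l<X_j}X_l\Big),\qquad\text{or if }0\in Q\text{ and }X_j<X_0.$$

The link succeeds exactly when every active signal passes its *full test*, in which $Q$ contains all active signals.

**Lemma 4** (Locality). *Let $\sigma\lesssim1$ and $0<\epsilon<1$. Suppose $Q$ contains every active signal with mean in $(\epsilon^4\mu_j,\epsilon^{-4}\mu_j)$, and contains 0 if $\mu_j<\epsilon^{-4}$. Then the test of $j$ within $Q$ differs from its full test with $\mathbb P^*$-probability $O_\Lambda(\epsilon)$.*

These lemmas are proved in Appendices A–D.

### B. Performance Analysis

Fix $0<\mu_*<1-1/\theta$. A network is *own-signal dominant* if $\mu_{jn}\le\mu_*$ for all $j\ne n$. At 10 dB, any $\mu_*<0.9$ is allowed. For this class, $\mu_*$ is known and constants may depend on it.

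**Theorem 1** (Linearization). *Let $1\le m\le2NT$. Using $T_0$ rounds, the agent can construct linear spaces $V_1,\dots,V_N$ of functions on meta-arms, each of dimension at most $d$, such that with probability at least $1-1/T$,*

$$\min_{v\in V_n}\max_A|g(A,n)-v(A)|\le\varepsilon\qquad\text{for every }n.$$

*(a) For arbitrary networks, $T_0\lesssim m$, $d\lesssim1$ and $\varepsilon\lesssim1/m$.*

*(b) For own-signal dominant networks, $T_0\le N^2m$, $d=N+1$ and $\varepsilon=\tilde O(N^3/m)$.*

*Proof outline:* Lemma 3 locates the interferers that have a visible effect, up to a short list. The others are very weak or very strong. Lemma 2 handles the weak ones. The strong ones form clusters whose shapes can be learned, although their order and positions may remain unknown. By Lemma 4, it suffices to keep interactions among a bounded number of clusters at a time. There are only polynomially many such interactions to include in $V_n$. The full proof is in Appendix E.

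## V. PROBE-THEN-OPTIMISM ALGORITHM

Given a basis of $V_n$, choose $\dim V_n$ meta-arms $A_i$ that maximize the absolute determinant of its evaluation matrix [7]. By Cramer's rule, there are features $x_n(A)$ with entries in $[-1,1]$ such that $v(A)=\sum_ix_{n,i}(A)v(A_i)$ for all $v\in V_n$.

**Remark 1:** It follows that $|g(A,n)-\sum_ix_{n,i}(A)g(A_i,n)|\le(d+1)\varepsilon$ for every $A$. Polynomially many throughputs therefore predict all the others.

**Algorithm 2** Probe-Then-Optimism

1. Obtain the spaces of Theorem 1 with $m=\lceil N\sqrt T\rceil$. Set $\Gamma=C\sqrt{d\log(NT)}+\varepsilon\sqrt T$.
2. In each later round $t$, use the earlier post-probing rounds $s$ to compute
$$M_{t,n}=I+\sum_sx_n(A_s)x_n(A_s)^\top,\qquad\hat\vartheta_{t,n}=M_{t,n}^{-1}\sum_sx_n(A_s)r_s(n).$$
3. Let $I_t(A,n)$ be $\langle x_n(A),\hat\vartheta_{t,n}\rangle+\Gamma\|x_n(A)\|_{M_{t,n}^{-1}}+\varepsilon$, clipped to $[0,1]$.
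4. Sample $A_t$ from a distribution $\mathbf p_t\in\mathcal P$ maximizing $f(\sum_Ap_AI_t(A,\cdot))$.

**Theorem 2** (Main result). *For every $\theta>1$ there is a constant $C$ such that Algorithm 2 satisfies*

$$R_T\le\big(N\log(NT)\big)^C\sqrt T$$

*for all mean powers and noise levels. For own-signal dominant networks, $R_T=\tilde O(N^3\sqrt T)$. The average constraint violation of each link is at most $T_0/T\lesssim T^{-1/2}$.*

*Proof outline:* Optimism costs $\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$ after probing. Since $\varepsilon$ decays like $1/m$, probing for about $\sqrt T$ rounds per meta-arm suffices. Appendix F gives the details.

## VI. MORE DISCUSSIONS

### A. Lower Bounds on Average Regret

**Theorem 3** (With fading). *For every even $N\ge C$, every $T\ge N^2$ and every algorithm, some Rayleigh network has $R_T^{\min}\ge cN\sqrt T$.*

In this range, Theorems 2 and 3 place the minimax regret at $N^{\Theta(1)}\sqrt T$, up to logarithmic factors.

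**Theorem 4** (Without fading). *Suppose every received power equals its mean. Let $N=2k+2\ge6$ and $T\le\frac12\binom{2k}k$. For every algorithm, some network has*

$$R_T^{\min}\ge\frac T{4N}-\sqrt{T\log N}.$$

Taking $T$ to be a large power of $N$ rules out every bound of the form $\mathrm{poly}(N)\,T^{1-c}$ without fading. The proofs are in Appendices G and H.

### B. Computation Complexity and Limitations

Our guarantees count rounds. Algorithm 2 still optimizes over all meta-arms, and we do not claim polynomial running time. The exponent that the proof gives for arbitrary networks is very large, so that bound is a statement about scaling and not a practical design. The optimal exponent remains open. The proof also uses the Rayleigh law, ideal cancellation and a common known threshold.

## VII. CONCLUSIONS

*Contributions:* We gave a regret bound polynomial in the number of links for fair scheduling over all concurrent transmission sets, with SIC receivers and acknowledgement feedback.

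*Key findings:* Under Rayleigh fading, polynomially many meta-arms carry enough information to predict all of them, even when the gains cannot be recovered. With the same parameters and receivers but no fading, exponential exploration is necessary.

## VIII. APPENDIX

### A. Proof of Lemma 1

Let $Y_i$ be the noise plus the power of all active signals other than $\pi_1,\dots,\pi_i$. Since $\theta>1$, success is the disjoint union over chains of the events $\{X_{\pi_i}\ge\theta Y_i\text{ for all }i\}$. Integrate $X_{\pi_1},\dots,X_{\pi_k}$ in order, using

$$\int_{\theta Y}^\infty\lambda e^{-\lambda x}e^{-s(x+Y)}dx=\frac\lambda{\lambda+s}e^{-((1+\theta)s+\theta\lambda)Y}.$$

Integrating the remaining signals gives (3). Setting $\sigma=0$ gives $\sum c_\pi\le1$.

Since $s_{k-1}\le s_k\le(1+\theta)(1+s_{k-1})$,

$$\frac{c_\pi s_\pi}{1+\theta}\le\prod_{i<k}\frac{\lambda_{\pi_i}}{\lambda_{\pi_i}+s_{i-1}}\prod_{j\in B\setminus\pi}\frac1{1+s_{k-1}\mu_j}.$$

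The right side is the probability that a noiseless receiver hearing only $B$ begins by decoding $\pi_1,\dots,\pi_{k-1}$. For each $k\le N$ these events are disjoint. ■

### B. Proof of Lemma 2

By Lemma 1, increasing $\sigma$ by $\tau^2$ changes $g(B)$ by at most $CN\tau^2e^{-\theta\sigma}$. We may therefore work on the box shifted in this way, where $\sigma\ge\tau^2$. Along any segment in this box, parametrized by $[0,1]$,

$$|\dot\sigma|\le C\tau\sqrt\sigma,\qquad|\dot\mu_j|\le C\tau\sqrt{\sigma+\mu_j}.$$

Fix a chain, write $s=s_\pi$, and put $\omega=C\tau\sqrt{s(1+s\sigma)}$.

If $j\in\pi$, then $\lambda_j\le s$, so $|\dot\lambda_j|\le\omega\lambda_j$ and $|\ddot\lambda_j|\le2\omega^2\lambda_j$. Positive linear combinations of these rates, including $s$, satisfy the same relative bounds. If $j\notin\pi$, then $s|\dot\mu_j|\le\omega(1+s\mu_j)$. Also $s|\dot\sigma|\le\omega$.

Hence the logarithm of each of the at most $N$ factors of $c_\pi$ has first derivative $O(\omega)$ and second derivative $O(\omega^2)$. For $s\sigma$ these bounds are multiplied by $1+s\sigma$. The second derivative of $c_\pi e^{-s\sigma}$ is therefore bounded in absolute value by

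$$CN^2\tau^2c_\pi s(1+s\sigma)^3e^{-s\sigma}\le CN^2\tau^2c_\pi s(1+\hat\sigma)^3e^{-\theta\hat\sigma},$$

where we used $s\ge\theta$ and $|\sigma-\hat\sigma|\le3$. Sum using Lemma 1 and apply Taylor's theorem at the center of the box. Boundary points follow by continuity. ■

### C. Proof of Lemma 3

Define

$$h(\rho)=\frac{(\theta^2-1)\rho}{(\rho+\theta)(1+\theta\rho)}=\frac{\theta^2-1}{\theta^2+1+2\theta\cosh\log\rho},\qquad h_0=\frac{\theta-1}{\theta+1}.$$

At $\sigma=0$ we have $1-\psi_1=h$. In general,

$$h_0\min(\rho,1/\rho)\le h(\rho)\le1-\psi_1(\rho)\le\min\big(\theta/\rho,\ (\theta+\nu)\rho\big).\tag{4}$$

**Step 1: One interferer.** We have $d\psi_1/d\rho=\theta(\rho+\theta)^{-2}(1-Z)$, where

$$Z=e^{-\nu\rho}\Big(1+\frac\nu\theta+\nu\rho\Big)\Big(\frac{\rho+\theta}{1+\theta\rho}\Big)^2,\qquad\frac{d\log Z}{d\rho}\le-\frac{2(\theta^2-1)}{(\rho+\theta)(1+\theta\rho)}.$$

Since $Z(0)>1>Z(\infty)$, there is a unique $\rho^*$ with $Z(\rho^*)=1$.

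Suppose $\rho<\rho'$ lie in $[\eta^2,\eta^{-2}]$, on the same side of $\rho^*$. On the half of $[\rho,\rho']$ farther from $\rho^*$ we have $|1-Z|\ge c\eta^4(\rho'-\rho)$. Consequently,

$$|\psi_1(\rho')-\psi_1(\rho)|\ge c\eta^8(\rho'-\rho)^2.\tag{5}$$

**Step 2: A strong second interferer separates the two sides.** For two interferers with rates $\rho,\beta$, the five chains in (3) give

$$\psi_2(\rho,\beta)=a(\beta)\,[\psi_1-b\xi]+b(\beta)\,[a\phi+bY].\tag{6}$$

Functions inside the brackets are evaluated at $\rho$. Here $Y=pv+\tilde p\tilde v$ and

$$\xi=\frac{\kappa\rho}{\beta+\theta+\kappa\rho},\qquad\phi=\frac{\rho+\theta}{\rho+\theta+\kappa\beta},\qquad p=\frac\rho{\rho+\theta\beta},\qquad\tilde p=\frac\beta{\beta+\theta\rho},$$

$$v=e^{-\theta\nu\beta}\frac{(1+\theta\rho)(1+\theta\beta)}{1+\theta\rho+\kappa\beta},\qquad\tilde v=e^{-\theta\nu\rho}\frac{(1+\theta\rho)(1+\theta\beta)}{1+\theta\beta+\kappa\rho}.$$

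We claim that there is a constant $\rho_0\in(0,1)$ with the following property. Let $\beta\le\rho\le\rho_0$ and $\rho<\rho^*<\rho'$, and put $\alpha=a(\rho')-a(\rho)$ and $\gamma=b(\rho)-b(\rho')$. Then

$$\psi_2(\rho',\beta)-\psi_2(\rho,\beta)\ge c\gamma^2\beta-2|\alpha-\gamma|.\tag{7}$$

In this step a prime denotes evaluation at $\rho'$, and $x=\rho/\rho'$. The function

$$\ell(\rho)=-\rho\,\frac{d\log b}{d\rho}=\nu\rho+\frac{\theta\rho}{1+\theta\rho}$$

is increasing. Put $\ell_*=\ell(\rho^*)$. Convexity of $b$ gives

$$b'(1-x)\le\gamma/\ell_*.\tag{8}$$

If $\rho^*<1$, then $Z(\rho^*)=1$ forces $y=\nu\rho^*>0$ and $e^y\ge1+y/(\theta\rho^*)$. As $e^y-1\le ye^y$, this gives $\ell_*\ge y\ge\log(1/(\theta\rho^*))$. Also $\ell_*\ge\theta\rho^*/(1+\theta\rho^*)$, so $\ell_*\ge1/3$ in all cases. Treating $\rho^*\ge\sqrt{\rho_0}$ and $\rho^*<\sqrt{\rho_0}$ separately shows that

$$\rho/(\rho^*\ell_*)\to0\quad\text{uniformly as }\rho_0\to0.\tag{9}$$

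Consider the second bracket of (6). At $\rho$ we have $\tilde v\le v\le1$, so $Y\le p+\tilde p=1-h(\rho/\beta)\le1-h_0\beta/\rho$. The functions $v$, $p$ and $p+\tilde p$ increase on $[\beta,\infty)$. Therefore

$$Y'-Y\ge-\tilde p'(\tilde v-\tilde v')\ge-2(1-x)\beta/\rho'.$$

The last inequality holds because each of the two factors of $\tilde v$ is at most 1 and drops by at most $1-x$. For the exponential, use $e^{-xy}-e^{-y}\le1-x$. For the fraction, use that its product with $\rho$ is increasing.

The function $\phi$ is increasing and lies in $[1-(1+\theta)\beta,1]$. By (8), the second bracket thus increases by at least

$$\frac{\gamma\beta}\rho\Big(h_0-(1+\theta)\rho-\frac{2\rho}{\rho^*\ell_*}\Big)-|\alpha-\gamma|.$$

In the first bracket, $\psi_1$ changes by $\alpha-\gamma$. If $\nu\rho\ge1$, then $b\xi$ decreases beyond $\rho$, which only helps. Otherwise $b(\beta)\ge c$, and (8) gives

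$$a(\beta)(b'\xi'-b\xi)\le\beta b'(1-x)\le3\beta\gamma\le C\rho\cdot b(\beta)\frac{\gamma\beta}\rho.$$

By (9), for small $\rho_0$ the total increase is at least $\frac12h_0b(\beta)\gamma\beta/\rho-2|\alpha-\gamma|$. Since $b(\beta)\ge\gamma$, this proves (7).

**Step 3: Heavy load restores monotonicity.** Put $\rho_1=2\theta/h(\rho_0)$, and take $k$ interferers with rates in $[\rho_0,\rho_1]$. The chain $(0)$ contributes $P=\prod_ja(\lambda_j)$ to $\psi$. Its derivative in each log-rate is at least $cP$.

Consider a chain containing $l\ge1$ interferers. Its $i$th factor is at most $C2^{-i}$, because the $s_i$ grow geometrically. Since $s_\pi\ge\theta+\kappa\rho_0$, each undecoded interferer contributes at most $\zeta a(\lambda_j)$ for a constant $\zeta<1$. Hence

$$\sum_{\pi\ne(0)}\frac{c_\pi}P\le\zeta^k\sum_{l\ge1}(Ck)^l2^{-l^2/2}=o(1/k).$$

The derivative of $c_\pi e^{-(s_\pi-\theta)\sigma}$ in a log-rate has absolute value at most $(k+2)c_\pi$. So for a large constant $k=k_0$, every log-rate derivative of $\psi$ is at least a positive constant, uniformly in $\sigma$.

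**Step 4: Conclusion.** Let $j_0$ be the index in the common label. By (5), its two log-rates differ by at most $C\eta^{39}$.

Let $j$ violate the conclusion of the lemma, with rates $\rho<\rho'$ in the two vectors. Then $\rho'-\rho>\eta^3$, so (5) forces $\rho<\rho^*<\rho'$.

Suppose $\rho\le\rho_0$. Let $\beta$ be the rate of $j_0$ in the vector where $j$ has rate $\rho$. We have $\alpha\ge c\eta^7$ and $|\alpha-\gamma|\le\eta^{90}$, so the right side of (7) is at least $c\eta^{16}$. Changing a log-rate by $z$ changes the exponential law by $O(|z|)$ in total variation. The two values of $\psi(\{j,j_0\})$ thus differ by at least $c\eta^{16}-C\eta^{39}$, a contradiction.

Therefore $\rho>\rho_0$. By (4),

$$\theta/\rho'\ge1-\psi_1(\rho')\ge1-\psi_1(\rho_0)-\eta^{90}\ge h(\rho_0)/2,$$

so $\rho'\le\rho_1$. If there were more than $2k_0$ such indices, then $k_0$ of them would have their larger rate in the same vector. By Step 3, the values of $\psi$ on this set would differ by at least $c\eta$, again a contradiction. ■

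### D. Proof of Lemma 4

Under $\mathbb P^*$, the variables $X_0-\theta\sigma$ and $X_l/\mu_l$ for $l\ne0$ are independent unit exponentials. They all lie in $[\epsilon,1/\epsilon]$ with probability at least $1-2N\epsilon$. Put $\epsilon'=2N(1+\theta\sigma)\epsilon^2$. We may assume $\theta\epsilon'<1/2$, since otherwise the claim is trivial.

On this event, omitted signals of larger mean are stronger than $X_j$ and do not enter its test. Omitted signals of smaller mean, together with any omitted noise, total at most $\epsilon'X_j$. The two tests can then differ only if

$$\theta\Sigma\le X_j\le\theta\Sigma/(1-\theta\epsilon'),$$

where $\Sigma$ is the noise and interference in the test within $Q$. Given the other signals, $\Sigma$ has at most $N$ possible values. The density of $\log X_j$ is at most $1+\theta\sigma$. This event therefore has probability $O_\Lambda(\epsilon^2)$. ■

### E. Proof of Theorem 1

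Fix a receiver. All functions below are extended by zero to meta-arms that omit its link.

**Step 1: Reference parameters.** Call two probabilities $y,y'$ *$w$-close* if $|\sqrt y-\sqrt{y'}|\le w$ and $|\sqrt{1-y}-\sqrt{1-y'}|\le w$. Put $w=C\sqrt{\log(NT)/m}$. Bernoulli relative entropy dominates squared Hellinger distance. Chernoff's bound therefore shows that, with probability at least $1-1/T$, all measured frequencies at all receivers are $w/2$-close to their means. This includes the fresh samples in Step 5. Assume this event.

Measure all $B$ with $|B|\le k_0$ in case (a), and with $|B|\le1$ in case (b). Choose reference parameters, within the relevant class, whose probabilities are $w/2$-close to the data. Hats denote reference quantities. The true and reference probabilities are $w$-close on the measured sets.

Put $\tau=w/\sqrt{\hat q}$. Return $V=\{0\}$ if $\tau>\Lambda^{-C_1}$ in case (a), or if $\tau>c/\log(NT)$ in case (b). This is accurate enough because $g\le q\le(\sqrt{\hat q}+w)^2$. The constant $C_1$ is chosen last, large enough for the finitely many smallness conditions below.

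In the remaining case, $\hat\sigma$ and $\log(1/\tau)$ are $O(\log(NT))$. Put $u_j=1-\psi(\{j\})$. Closeness gives $|\psi-\hat\psi|\le C\tau$ on the measured sets, and

$$|\sigma-\hat\sigma|\le C(\tau\sqrt{\hat\sigma}+\tau^2),\qquad|u_j-\hat u_j|\le C(\tau\sqrt{\hat\sigma+\hat u_j}+\tau^2).\tag{10}$$

For $\hat\sigma>1$, (10) follows from the first closeness inequality. For $\hat\sigma\le1$, use the second, together with $1-\hat q\le\theta\hat\sigma$ and $1-\hat g(\{j\})\le\theta\hat\sigma+\hat u_j$.

**Step 2: Weak interferers, and case (b).** We have $u_j=U(\mu_j,\sigma)$, where

$$U(\mu,\sigma)=\frac{\theta\mu}{1+\theta\mu}-\frac{\mu e^{-\kappa\sigma/\mu}}{\mu+\theta}.$$

Using $(1+y)e^{-y}\le1$, we get

$$\frac\theta{(1+\theta\mu)^2}-\frac1\theta\le\partial_\mu U\le\theta,\qquad|\partial_\sigma U|\le1+\theta.$$

The lower bound is positive on $[0,\mu_*]$. In case (a), take $\mu_*=(\theta-1)/(2\theta)$.

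Define $\tilde\mu_j\in[0,\mu_*]$ by $U(\tilde\mu_j,\hat\sigma)=\hat u_j$ whenever a solution exists. If also $\mu_j\le\mu_*$, then (10) places $\mu_j$ in the known interval

$$\mathcal I_j=\big\{\mu\ge0:\ |\mu-\tilde\mu_j|\le\tau_1\sqrt{\hat\sigma+\tilde\mu_j}+\tau_1^2\big\},\qquad\tau_1=C\tau.\tag{11}$$

In case (b) this applies to every interferer. Lemma 2, with $\tau_1$, gives an affine approximation on a known box, with error $\tilde O(N^3\hat q\tau^2)=\tilde O(N^3/m)$. Its $N+1$ coefficients are known functions of $B$. Their span proves (b).

For (a), put

$$\eta=\tau^{1/100},\qquad\delta=\eta^{1/10},\qquad L=\log(1/\delta).$$

**Step 3: Visible interferers.** Call $j$ *visible* if $\hat u_j\ge\eta$. By (4), its true rate lies in $[\eta^2,\eta^{-2}]$. By (3), replacing $\sigma$ with $\hat\sigma$ changes $\psi$ on a set of at most $k_0$ visible interferers by at most $C\tau\eta^{-2}$.

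The true visible rate vector therefore belongs to a known set: the vectors in this range that, with noise $\hat\sigma$, reproduce $\hat\psi$ on these sets within $\eta^{90}/2$. Choose one representative of each label occurring in that set. By Lemma 3, one representative gives all the true visible log-means within $\eta$, apart from at most $2k_0$ *exceptional* indices.

**Step 4: Clusters.** By (4), in each of the true and reference models, an invisible interferer is either *faint* ($\mu_j\le C\eta$) or *loud* ($\lambda_j\le C\eta$). Its status may differ between the models. For invisible $j,k$, formula (6) gives

$$1-\psi(\{j,k\})=h(\lambda_j/\lambda_k)\,\mathbf 1\{j,k\text{ both loud}\}+O_\Lambda(\eta).$$

Suppose that in one model $j,k$ are loud and their log-means are within $3L$. Then $h\ge c\delta^3$, so they are loud in the other model too. The hyperbolic cosines of their distances in the two models differ by $O_\Lambda(\eta/\delta^6)$. Since $|\cosh y-\cosh y'|\ge(y-y')^2/2$ for $y,y'\ge0$,

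$$\text{the two distances differ by at most }e_0=\Lambda^C\delta^2.\tag{12}$$

Sort the reference-loud interferers by log-mean, and cut at every gap larger than $L$. Call the resulting groups *clusters*. Make each reference-faint interferer a singleton cluster. A cluster with at least two members is truly loud. By (12), truly loud members of different clusters have true log-means at least $L-1$ apart.

We claim that every truly loud cluster $W$ has an orientation $o_W\in\{\pm1\}$ and an offset $y_W$ with

$$|\log\mu_j-o_W\log\hat\mu_j-y_W|\le\delta\qquad(j\in W).\tag{13}$$

Select its lowest reference point, and then repeatedly select the first point more than $10e_0$ above the last selection. Consecutive selected points are at most $L+10e_0$ apart. For three consecutive selected points, (12) applies to all three distances. It forces the two true steps to have the same direction, since a reversal would shorten the outer distance by at least $18e_0$. Every other point is within $10e_0$ of a selected one. The accumulated error is at most $(N+21)e_0\le\delta$, proving (13).

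Consecutive true log-means within a cluster are thus at most $L+2\delta$ apart. Since different clusters stay $L-1$ apart, the truly loud clusters occupy disjoint intervals.

**Step 5: Orientations.** Let $H_W(B)$ be the probability that all signals in $B\cap W$ are decoded when there is no noise and no other signal. Let $H_W^\pm$ be the same function for log-means $\pm\log\hat\mu_j$. For singletons these functions equal 1, and we set $\hat H_W=1$.

For a larger cluster, scale invariance and (13) give $\|H_W-H_W^{o_W}\|_\infty\lesssim\delta$. For $B\subseteq W$, apply Lemma 4 with $Q=B$ for the interferers and $Q=\{0\}$ for the own signal. This gives $|\psi(B)-H_W(B)|\lesssim\eta^{1/4}\le\delta$.

Measure a set $B\subseteq W$ that maximizes $|H_W^+(B)-H_W^-(B)|$. Its success frequency divided by $\hat q$ estimates $H_W^{o_W}(B)$ within $O_\Lambda(\delta)$. Let $\hat H_W$ be whichever of $H_W^\pm$ is closer to this estimate at $B$. Because $B$ maximizes the difference,

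$$\|H_W-\hat H_W\|_\infty\lesssim\delta.\tag{14}$$

Probing is now complete, with $T_0\le(N^{k_0+1}+N^2)m$.

**Step 6: Removing the unknown faint means.** Call a truly loud cluster *high* if all its means are at least $\tau^{-3}$, and *low* otherwise. Since $\log\tau^{-3}=3000L$, there are $O(1)$ low clusters.

The interval (11) is defined for every invisible $j$. If $j$ lies in a high cluster, then $u_j\le\tau^2$ by (4). By (10), the interval $\mathcal I_j$ then has lower endpoint 0, provided the constant in $\tau_1$ is large enough.

Apply Lemma 2 to $\sigma$ and the truly faint means. The true point of the box is an affine combination of its lower corner and the adjacent corners, with absolute coefficients summing to at most $2N+1$. Hence $g$ is within $O_\Lambda(\hat q\tau^2)$ of the same combination of the corresponding *corner models*.

At the lower corner, the faint signals of positive mean are exactly the invisible $j$ outside the low clusters with $\min\mathcal I_j>0$. An adjacent corner raises one coordinate to its known upper endpoint. So the noise and all faint means of a corner model are determined by the identities of the low clusters and of the raised coordinate.

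Each corner model has $q\le C\hat q$, and $\hat q\tau^2=w^2\lesssim1/m$. It therefore suffices to approximate $\psi$ for each corner model within $O_\Lambda(\tau^2)$. Fix such a model.

**Step 7: Only boundedly many clusters interact.** Let block $G_0$ contain the own signal, the visible and faint interferers, and the low clusters. Let $G_1,\dots,G_M$ be the high clusters in increasing order of power. Consecutive blocks are separated by at least $L-1$ in log-mean. Put $r=8000$, so that $\delta^{(r+1)/4}\le\tau^2$.

Shrink every gap longer than $(r+1)L$ to that length, by shifting all blocks above it. This changes $\psi$ by $O_\Lambda(\tau^2)$. Indeed, in both models Lemma 4 lets us confine each test to the run of blocks between such gaps, and the confined tests are unchanged by the shifts. All loud log-means are now $O_\Lambda(1)$.

Fix $B$. Let $\chi_i^{(l)}$ indicate that every active signal of $G_i$ passes its test within the blocks $G_{i-l},\dots,G_{i+l}$. Put $\Delta_i=\chi_i^{(r)}-\chi_i^{(0)}$. Lemma 4, with $\epsilon=(e\delta)^{(l+1)/4}$ for $l=r$ and $l=0$, gives

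$$\psi(B)=\mathbb E^*\prod_i\big(\chi_i^{(0)}+\Delta_i\big)+O_\Lambda(\tau^2),\qquad\mathbb P^*(\Delta_i\ne0)\lesssim\delta^{1/4}.$$

Variables $\Delta_i$ whose indices are pairwise more than $2r$ apart are independent. Any $K_0=(2r+1)(r+1)$ indices contain $r+1$ such indices. Hence the probability that at least $K_0$ of the $\Delta_i$ are nonzero is $O_\Lambda(\delta^{(r+1)/4})$.

Expand the product and keep the terms with fewer than $K_0$ factors $\Delta_i$. This is exact outside that rare event, and has error $O_\Lambda(1)$ on it. Therefore

$$\psi(B)=\sum_{|S|<K_0}\mathbb E^*\Big[\prod_{i\in S}\Delta_i\prod_{i\notin S}\chi_i^{(0)}\Big]+O_\Lambda(\tau^2).$$

In the term for $S$, every block $G_i$ with $i\ge1$ and at distance more than $r$ from $S$ factors out as $H_{G_i}(B)$. Write each such factor as $\hat H+(H-\hat H)$. By (14), discarding products of more than $r$ differences costs $O_\Lambda(\delta^{r+1})$. Multiply out the remaining differences.

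We find that, up to $O_\Lambda(\tau^2)$ uniformly in $B$, the function $\psi$ is a signed sum of $O_\Lambda(1)$ terms

$$B\longmapsto\mathbb E^*[\varphi_B(X)]\prod_{W\notin\mathcal S}\hat H_W(B).\tag{15}$$

Here $\mathcal S$ is a list of $O(1)$ clusters that includes the low ones. The function $\varphi_B$ is bounded by 1 and involves only the signals in $G_0$ and $\mathcal S$. The product runs over *all* other clusters, which is legitimate because faint singletons contribute 1. In particular, it does not depend on the unknown order or positions of those clusters.

**Step 8: The linear space.** The *type* of a term (15) consists of:

- the list $\mathcal S$, its members' orientations, and their roles in the formula for $\varphi_B$;
- the raised coordinate from Step 6;
- the label and exceptional indices from Step 3.

A type is described by $O(1)$ indices, so the agent can enumerate all $O_\Lambda(1)$ types. A type determines $\varphi_B$, the noise and the faint means. By Step 3 and (13), it also determines a representation

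$$z=z^\circ+\sum_{l=1}^{K_1}y_l\mathbf 1_{J_l}+\mathbf e,\qquad K_1=O(1),\quad|y_l|\lesssim1,\quad\|\mathbf e\|_\infty\le\delta,$$

of the vector $z$ of log-means of the visible signals and the signals in $\mathcal S$. The disjoint sets $J_l$ are the clusters in $\mathcal S$ and the exceptional singletons. Only $y$ and $\mathbf e$ are unknown.

Write $\Phi_B(z)=\mathbb E^*\varphi_B(X)$. For complex $z_j$ with $|\operatorname{Im}z_j|<\pi/2$, the density $e^{-z_j}\exp(-e^{-z_j}x)$ has $L^1$ norm $1/\cos(\operatorname{Im}z_j)$. Thus $\Phi_B$ is holomorphic, and $|\Phi_B|\le2$ whenever $\|\operatorname{Im}z\|_\infty\le1/N$.

Round $y$ to a grid of spacing $1/(4N)$, which has $O_\Lambda(1)$ points. This writes $z=z_1+z_2+\mathbf e$, where $z_1$ is determined by the grid point, $z_2\in\operatorname{span}\{\mathbf 1_{J_l}\}$ and $\|z_2\|_\infty\le1/(4N)$. The function

$$(u,v)\longmapsto\Phi_B(z_1+uz_2+v\mathbf e)$$

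is bounded by 2 for $|u|\le2$ and $|v|\le1/(2N\delta)$. Truncate its Taylor series at degree $D=\lceil\log_2\tau^{-2}\rceil$ in $u$ and degree $r$ in $v$. By Cauchy's estimates, the error at $(1,1)$ is

$$O\big(2^{-D}+(2N\delta)^{r+1}\big)=O_\Lambda(\tau^2).$$

The truncation is a polynomial in $\mathbf e$ and the $K_1$ coordinates of $z_2$. It has at most $(D+1)^{K_1}(N+1)^r\lesssim1$ coefficients, each a known function of $B$.

Multiply these coefficients by the known product in (15), and let $V$ be their span over all types and grid points. Then $\dim V\lesssim1$, and $V$ approximates every corner model's $\psi$ within $O_\Lambda(\tau^2)$. By Step 6, this proves (a). ■

### F. Proof of Theorem 2

We may assume $T_0<T$ and $\varepsilon\le1$, since otherwise the bounds are trivial. On the event of Theorem 1, there are vectors $\vartheta_n$ with $\|\vartheta_n\|_2\le2\sqrt d$ such that $|g(A,n)-\langle x_n(A),\vartheta_n\rangle|\le\varepsilon$ for all $A$.

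Fix $n$, and write $x_s=x_n(A_s)$ and $M_t=M_{t,n}$. We use two results from [8, Theorem 1 and Lemma 11]. First, for conditionally centered 1-sub-Gaussian noise $\xi_s$, with probability at least $1-\zeta$ and for all $t$,

$$\Big\|\sum_{s<t}x_s\xi_s\Big\|_{M_t^{-1}}^2\le\log\det M_t+2\log(1/\zeta).$$

Second, $\sum_t\min(1,\|x_t\|^2_{M_t^{-1}})\le2\log\det M_{T+1}$. Here $\det M_t\le(1+T)^d$, and we take $\zeta=1/(NT)$.

The approximation errors $\varepsilon_s\in[-\varepsilon,\varepsilon]$ contribute

$$\Big\|\sum_{s<t}x_s\varepsilon_s\Big\|_{M_t^{-1}}\le\Big(\sum_{s<t}\varepsilon_s^2\Big)^{1/2}\le\varepsilon\sqrt T.$$

Hence $\|\hat\vartheta_{t,n}-\vartheta_n\|_{M_t}\le\Gamma$. It follows that $I_t\ge g$, and by Cauchy–Schwarz,

$$\sum_{t>T_0}\big(I_t(A_t,n)-g(A_t,n)\big)\le2\Gamma\sqrt{2dT\log(1+T)}+2\varepsilon T.$$

Let $\bar I_t=\sum_Ap_{t,A}I_t(A,\cdot)$ after probing, and let $\bar I_t$ be the all-ones vector during probing. Each $f(\bar I_t)$ is at least the maximum in (1). By concavity, so is $f(T^{-1}\sum_t\bar I_t)$.

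By Azuma's inequality and the last display, with probability $1-O(1/T)$ every coordinate of $\sum_t\bar I_t-S_T$ is at most $T_0+\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$. Since $f$ is monotone and Lipschitz,

$$R_T\le T_0+\tilde O\big(d\sqrt T+\varepsilon\sqrt d\,T\big).$$

Substituting Theorem 1 with $m=\lceil N\sqrt T\rceil$ gives both regret bounds. The constraint $\mathbf p_t\in\mathcal P$ holds in every round after probing. ■

### G. Proof of Theorem 3

We embed a hypercube of two-point tests, as in lower bounds for linear bandits [15]. Write $N=2k+2$. Links 1 and 2 form a pair, and the other links form $k$ pairs of *helpers*.

Partners interfere with each other with mean $16/\theta$. For noise at least 24, the formula for $\psi_1$ shows that an active partner reduces the success probability to at most one eighth of the solo value. Additional interferers never help. Every receiver except receiver 1 has noise 25 and no other interference. Put $q=e^{-25\theta}$.

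In each helper pair, an unknown *light* member has mean $\mu=1/(16\theta k)$ at receiver 1. The *heavy* member has mean $\mu+\epsilon$, where $\epsilon=c_0/\sqrt T\le\mu$ for a small constant $c_0$. By continuity, choose $\sigma_1\in[25-k\mu,25]$ so that link 1 succeeds with probability exactly $q$ against the $k$ light helpers.

Alternating between link 1 with the light helpers and link 2 with the heavy helpers gives every link rate $q/2$.

Let the helper means at receiver 1 range over $[0,2\mu]$. A chain containing a helper has $s_\pi\ge8k$. The derivative of its term in a helper mean is at most $s_\pi(N+s_\pi\sigma_1)c_\pi e^{-s_\pi\sigma_1}$ in absolute value. These derivatives sum to $o(1)$ as $k\to\infty$. Inspecting the chains without helpers shows that, for large $k$, the derivative of link 1's success probability in an active helper's mean is bounded by $C$. When link 2 is silent, it lies in $[-2\theta q,-\theta q/2]$.

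Give links 1 and 2 weight 1, and each helper weight $1/k$. The total weight is 4. Call a helper pair *wrong* unless exactly its light member is active. The expected weighted reward in a round is bounded as follows.

- If link 1 is silent, it is at most $2q$.
- If links 1 and 2 are both active, it is at most $q+3q/8$.
- Suppose link 1 is active and link 2 is silent. Let $k_1$ helper pairs have zero or two active members, and let $k_2$ have only the heavy member active. The reward is at most
$$\big(q+2\theta q\mu k_1-\tfrac12\theta q\epsilon k_2\big)+\big(q-\tfrac{3qk_1}{4k}\big).$$

So whenever link 1 is active, the reward falls short of $2q$ by at least $\theta q\epsilon/2$ per wrong pair. Let $D_i$ count the rounds in which link 1 is active and pair $i$ is wrong. Then

$$R_T\ge\frac{\theta q\epsilon}8\sum_i\mathbb ED_i.$$

If in some instance link 1 is active for fewer than $T/8$ rounds in expectation, then $R_T\ge qT/4\ge cN\sqrt T$.

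Otherwise, compare two instances that differ only in pair $i$. Only link 1's reward law changes. When that link is active, its mean lies in $[c,1/2]$ and changes by at most $C\epsilon$. The two histories therefore have relative entropy at most $CT\epsilon^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/16$.

In every round with link 1 active, pair $i$ is wrong for at least one of the two instances. Their values of $\mathbb ED_i$ thus sum to at least $T/8-T/16$. Averaging over all $2^k$ instances gives one with $R_T\ge ck\epsilon T\ge cN\sqrt T$.

In either case, (2) completes the proof for large $N$. ■

### H. Proof of Theorem 4

This is a hidden-set argument of the usual kind in oracle lower bounds. There are two main links, $2k$ helpers and no noise. Helpers suffer no interference. Choose a uniformly random set $S$ of $k$ helpers, and let $S^c$ be the other helpers.

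At each main receiver, the own power is $\theta k$ and the other main link has power $\sqrt\theta\,k$. At receiver 1, helpers in $S$ have power 1 and the others have power $1+1/k$. At receiver 2, the roles of $S$ and $S^c$ are exchanged. Dividing by $\theta k$ restores our normalization.

The own signal is always the strongest, so cancellation plays no role. Both main links fail when both are active. A lone main link tolerates any $k-1$ helpers. The only larger helper set it tolerates is $S$ for link 1, or $S^c$ for link 2. Alternating between $\{1\}\cup S$ and $\{2\}\cup S^c$ achieves rate $1/2$, and $\min_nS_T(n)\le T/2$ always.

Until one of these two meta-arms is played, the feedback does not depend on $S$. Each round tests at most one candidate for $S$. So with probability at least $1-T/\binom{2k}k\ge1/2$, neither is ever played.

Give each helper weight 1 and each main link weight $k+1$, for a total of $4k+2$. Every other meta-arm earns weighted reward at most $2k$. On the event above,

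$$\min_nS_T(n)\le\frac{2kT}{4k+2}=\frac T2-\frac T{4k+2}.$$

Hence $R_T\ge T/(4N)$ for some $S$, and (2) gives the claim. ■
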